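\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{\bf The Maclaurin inequality reversed on subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well Maclaurin's inequality can be reversed on an entire linear subspace. Let $S_{k,p}$ be the $p$-generalized $k$th symmetric mean on $\R^n$. For $k<l$ and a subspace $E$, let $\rho_{k,l,p}(E)$ be the best constant $c$ such that $S_{l,p}\ge c\,S_{k,p}$ on $E$. For $p=2$ and $l\log(en/l)=o(n-d)$, we determine the supremum of this constant over all $d$-dimensional subspaces up to a factor $1+o(1)$, and we show that a uniformly distributed subspace asymptotically attains it. The answer is an explicit finite minimum which, for fixed $2\le k<l$, has a phase transition in $d/n$. For $1\le p\le2$ and proportional codimension, we prove that with high probability all the means $S_{1,p},\dots,S_{n-d+1,p}$ are equivalent on a random subspace, with dimension-free constants. No subspace allows one more term, and the result strengthens Kashin's theorem. Finally, for fixed $k<l$ and $p\in(1,\infty)\setminus\{2\}$, we find the limit of the constant of a random subspace throughout its critical window.
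\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

An inequality which has no converse in general often has one on a large set. The inequality of arithmetic and geometric means (AM--GM) is a good example. Gluskin and Milman~\cite{GM} proved that it can be reversed up to a constant outside an exponentially small part of the Euclidean sphere. Aldaz~\cite{Al} identified the typical constant, and Kabluchko, Prochno, and Vysotsky~\cite{KPV} obtained limit theorems on $\ell_p^n$-spheres.

Maclaurin's inequality places a chain of means between the two sides of AM--GM. For $x\in\R^n$, $1\le k\le n$, and $p\ge1$, put
\[
S_{k,p}(x):=\Bigl(\binom nk^{-1}\sum_{i_1<\dots<i_k}|x_{i_1}\cdots x_{i_k}|^p\Bigr)^{1/(kp)} .
\]
Then $S_{1,p}\ge S_{2,p}\ge\dots\ge S_{n,p}$. Fr\"uhwirth, Juhos, and Prochno~\cite{FJP} studied this chain at a random point. Their Theorem~C shows that, for fixed $k<l$ and under the cone measure on the $\ell_p^n$-sphere, the ratio $S_{l,p}/S_{k,p}$ equals $1-\frac{l-k}{2n}$ up to Gaussian fluctuations of order $n^{-3/2}$. For orders proportional to $n$ and independent coordinates, the law of large numbers goes back to Hal\'asz and Sz\'ekely~\cite{HS}, and functional limit theorems were recently proved by Jalowy and Marynych~\cite{JM}. Paouris, Pivovarov, and Valettas~\cite{PPV} reversed part of the related Alexandrov chain of intrinsic volumes.

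In the results on symmetric means just listed, a set is large if it has large measure. The theorems of Dvoretzky and Kashin suggest a second meaning, namely large dimension. Kashin~\cite{Ka} showed that the $\ell_1$- and $\ell_2$-norms, normalized as $S_{1,1}$ and $S_{1,2}$, are equivalent on some subspace of any prescribed proportional codimension. Garnaev and Gluskin~\cite{GG} found the optimal order of the constant. We therefore ask:
\begin{quote}
\emph{With which constant can Maclaurin's inequality be reversed at all points of a $d$-dimensional subspace, and which subspaces are best?}
\end{quote}
Reversals connected with linear structure are already considered in~\cite{GM}. For AM--GM itself, however, our question is void, because every plane contains a nonzero vector with a vanishing coordinate. It becomes meaningful for the intermediate means, and we have not found it in the literature. For $1\le k<l\le n$ we define the \emph{reversal constant} of a subspace $E\subset\R^n$ by
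\[
\rho_{k,l,p}(E):=\max\bigl\{c\in[0,1]: S_{l,p}(x)\ge c\,S_{k,p}(x)\text{ for all }x\in E\bigr\}.
\]

Vectors in a Kashin subspace are well spread (see \cite{GLR}), so the classical theory yields some positive lower bound on $\rho_{k,l,2}$ when $l/n$ is small. It gives neither the value of the constant nor a sharp comparison between different subspaces. We obtain both.

\subsection{Main results---reversal constants of subspaces}

The probabilistic statements refer to the following model.

\begin{assumption}\label{AssA}
We have $1\le d\le n-1$, and $E_n$ is distributed according to the rotation-invariant probability measure on the set of $d$-dimensional subspaces of $\R^n$.
\end{assumption}

We need some quantities to state the results. For a finite vector $y$ with nonnegative entries and for $\gamma\ge0$, define $F_m$ and $Q$ by
\begin{equation}\label{DefF}
e^{\gamma z}\prod_i(1+y_iz)=\sum_{m\ge0}F_m(y;\gamma)\frac{z^m}{m!},
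\qquad
Q(y;\gamma):=\frac{F_l(y;\gamma)^{1/l}}{F_k(y;\gamma)^{1/k}},
\end{equation}
the latter whenever $F_k(y;\gamma)>0$. One may think of the $y_i$ as spikes and of $\gamma$ as mass spread over very many small coordinates. For $j$ equal spikes of total mass $s\ge0$ and $\gamma=1$, the number $F_m$ equals
\[
L_{m,j}(s):=\sum_{i=0}^{\min\{m,j\}}\binom mi\binom ji\,i!\,\Bigl(\frac sj\Bigr)^i .
\]
We set
\begin{equation}\label{DefPhi}
\varphi_j(s):=\frac{L_{l,j}(s)^{1/l}}{L_{k,j}(s)^{1/k}},
\qquad
\Phi_{k,l}(s):=\min_{1\le j\le2l}\varphi_j(s).
\end{equation}

\subsubsection{The optimal constant for $p=2$}

The first theorem is deterministic.

\begin{thmalpha}\label{ThmA}
Let $1\le k<l<n/3$ and $1\le d\le n-1$. Every $d$-dimensional subspace $E\subset\R^n$ satisfies
\[
\rho_{k,l,2}(E)^2\le\Bigl(1-\frac{3l}n\Bigr)^{-1}\Phi_{k,l}\Bigl(\frac d{n-d}\Bigr).
\]
\end{thmalpha}

A random subspace matches this bound, for many pairs of orders at once.

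\begin{thmalpha}\label{ThmB}
For every $\eps\in(0,1)$ there is $c=c(\eps)>0$ with the following property. Under Assumption~\ref{AssA}, with probability at least $1-2e^{-c(n-d)}$,
\[
\rho_{k,l,2}(E_n)^2\ge(1-\eps)\,\Phi_{k,l}\Bigl(\frac d{n-d}\Bigr)
\]
holds simultaneously for all $1\le k<l\le n$ with $l\log(en/l)\le c(n-d)$.
\end{thmalpha}

For Theorem~\ref{ThmA} we find, in an arbitrary subspace, a vector with $j$ equal spikes which together carry about the fraction $d/n$ of its mass. We have no control over the shape of the remaining coordinates. The key step is to show that spreading them out completely can only increase $Q$. For Theorem~\ref{ThmB} we prove a deterministic reverse Maclaurin inequality for well-spread vectors (Proposition~\ref{PropRev}).

\begin{cor}\label{CorOpt}
Let $d$ and $1\le k<l\le n$ depend on $n$, with $l\log(en/l)=o(n-d)$. Then
\[
\sup_{\dim E=d}\rho_{k,l,2}(E)=(1+o(1))\,\Phi_{k,l}\Bigl(\frac d{n-d}\Bigr)^{1/2}.
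\]
Under Assumption~\ref{AssA}, the quotient of $\rho_{k,l,2}(E_n)$ and this supremum tends to $1$ in probability.
\end{cor}

The number of spikes in a worst vector depends on the dimension.

\begin{cor}\label{CorPhase}
Fix $k<l$. If $k=1$, then $\Phi_{1,l}(s)=(1+ls)^{1/l}/(1+s)$ for all $s\ge0$. If $k\ge2$, the minimum in \eqref{DefPhi} is attained only at $j=1$ for small $s>0$, and only at $j=k$ for large $s$. In this case $\Phi_{k,l}$ is not real analytic on $(0,\infty)$.
\end{cor}

For example, if $l$ is fixed and $d/n\to\lambda\in(0,1)$, then the best constant in $S_{l,2}\ge c\,S_{1,2}$ on a $d$-dimensional subspace tends to
\[
\bigl((1-\lambda)^{l-1}(1+(l-1)\lambda)\bigr)^{1/(2l)} .
\]
Corollary~\ref{CorPhase} also shows that, for $k\ge2$, splitting a spike into equal parts can \emph{decrease} $Q$. The key step mentioned above is therefore not an instance of Schur concavity.

In a smaller range of orders there are explicit optimal subspaces.

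\begin{cor}\label{CorHad}
Let $n=2d$, let $H$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$, and let $E=\{(u,Hu):u\in\R^d\}$. If $n\to\infty$ and $k<l=o(\sqrt n)$, then $\rho_{k,l,2}(E)^2=(1+o(1))\Phi_{k,l}(1)$.
\end{cor}

\subsubsection{The longest reversible chain}

Every $d$-dimensional subspace contains a nonzero vector which vanishes on $d-1$ prescribed coordinates. Hence $\rho_{1,l,p}(E)=0$ whenever $l>n-d+1$. For proportional codimension and $p\le2$, the constant of a random subspace stays bounded away from zero until exactly this order.

\begin{thmalpha}\label{ThmC}
Let Assumption~\ref{AssA} hold and put $L:=n-d+1$. With probability at least $1-2^{-L}$,
\begin{equation}\label{EqC}
S_{L,1}(x)\ge\frac1{206}\Bigl(\frac Ln\Bigr)^{5/2}\frac{\|x\|_2}{\sqrt n}\qquad\text{for all }x\in E_n .
\end{equation}
On this event, $\rho_{k,l,p}(E_n)\ge\frac1{206}(L/n)^{5/2}$ for all $p\in[1,2]$ and all $1\le k<l\le L$.
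\end{thmalpha}

The proof applies the Gluskin--Milman estimate to the vectors of minimal support in $E_n$ and reaches all other vectors by concavity.

\begin{rem}
Kashin's theorem is the weaker statement with $S_{1,1}(x)=\|x\|_1/n$ in place of $S_{L,1}(x)$. For that statement, \cite{GG} gives a better dependence on $L/n$. For orders $l\le(1-\delta)L$, a constant depending also on $\delta$ can be deduced from the erasure robustness of Gaussian frames~\cite{Wa}. The point of Theorem~\ref{ThmC} is that it reaches the last possible order.
\end{rem}

\subsubsection{A limit theorem for $p\ne2$}

Let $a_r:=(\mathbb E|g|^r)^{1/r}$ for a standard Gaussian variable $g$, and let $q:=p/(p-1)$. Put
\[
\sigma_n:=\frac{\sqrt d}{a_p\,n^{1/p}}\quad\text{if }p>2,
\qquad
\sigma_n:=\frac{a_q\,n^{1/q}}{\sqrt{n-d}}\quad\text{if }1<p<2 .
\]
For $\sigma\in[0,\infty]$ define
\[
\Psi_p(\sigma):=\inf\bigl\{Q\bigl((|u_i|^p)_{i\le N};1\bigr):N\in\N,\ u\in\R^N,\ \|u\|_2\le\sigma\bigr\}.
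\]

\begin{thmalpha}\label{ThmD}
Fix $k<l$ and $p\in(1,\infty)\setminus\{2\}$. Let Assumption~\ref{AssA} hold, with $d=d(n)$ such that $\sigma_n\to\sigma\in[0,\infty]$. Then
\[
\rho_{k,l,p}(E_n)^p\longrightarrow\Psi_p(\sigma)\qquad\text{in probability.}
\]
We have $\Psi_p(0)=1$, $\Psi_p(\infty)=0$, and $0<\Psi_p(\sigma)<1$ otherwise. If $p>2$ and $\sigma<\infty$, then
\begin{equation}\label{EqPsi}
\Psi_p(\sigma)=\inf_{j\in\N}\varphi_j\bigl(j^{1-p/2}\sigma^p\bigr).
\end{equation}
\end{thmalpha}

\begin{rem}
The critical dimension $n^{2/p}$ and codimension $n^{2/q}$ are familiar from Euclidean sections~\cite{FLM} and from widths of finite-dimensional balls~\cite{Gl}. Theorem~\ref{ThmD} gives the exact profile of the reversal constant on these scales.

For $p>2$, random subspaces need not be optimal. If $d$ divides $n$, the vectors which are constant on each of $d$ equal blocks form a subspace with $\rho_{k,l,p}^p\ge1-ld/n$, by \eqref{Power} and \eqref{Link} below. For $n^{2/p}\ll d\ll n$ its constant tends to $1$, while that of $E_n$ tends to $0$.
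\end{rem}

\begin{rem}
We do not determine the exact constant when $l$ is proportional to $n$. For $p\ne2$ we do not determine the supremum over all subspaces.
\end{rem}

\subsection*{Organization of the paper}

Section~\ref{SecPrelim} fixes notation, quotes the results we use, and states two new propositions about $Q$. Section~\ref{SecProofs} proves these propositions, then the theorems, and finally the corollaries.

\section{Notation and preliminaries}\label{SecPrelim}

\subsection{Notation}

The norms $\|\cdot\|_p$ are unnormalized. We write $|x|^p$ for the vector $(|x_i|^p)_i$, $\one_j$ for the vector of $j$ ones, and $(y,w)$ for the concatenation of $y$ and $w$. For $I\subset\{1,\dots,n\}$, the restriction of $x$ to $I$ is $x_I$, and $\R^I$ is the corresponding coordinate subspace. A vector is \emph{$N$-sparse} if it has at most $N$ nonzero coordinates. A \emph{Gaussian matrix} has independent standard Gaussian entries. We abbreviate $\Phi=\Phi_{k,l}$.

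\subsection{Basics on random subspaces and Gaussian matrices}

The first result is the lower half of the restricted isometry property. It follows from \cite[Lemma~5.1 and Theorem~5.2]{BDDW} together with the concentration inequality for random projections \cite[Lemma~2.2]{DG}.

\begin{prop}\label{PropRIP}
For every $\delta\in(0,1)$ there is $c_\delta\in(0,1)$ with the following property. Let Assumption~\ref{AssA} hold, let $\Pi$ be the orthogonal projection onto $E_n^\perp$, and let $1\le N\le n$ satisfy $N\log(en/N)\le c_\delta(n-d)$. Then, with probability at least $1-2e^{-c_\delta(n-d)}$,
\[
\|\Pi v\|_2^2\ge(1-\delta)\frac{n-d}n\|v\|_2^2\qquad\text{for all $N$-sparse }v .
\]
\end{prop}

The next result is due to Gluskin and Milman \cite[Proposition~1]{GM}.

\begin{prop}\label{PropGM}
If $\xi$ is uniformly distributed on the Euclidean unit sphere of $\R^L$ and $t>0$, then
\[
\mathbb P\Bigl[\Bigl(\prod_{i=1}^L|\xi_i|\Bigr)^{1/L}<\frac t{\sqrt L}\Bigr]\le(1.6\sqrt t)^L .
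\]
\end{prop}

We also use two standard consequences of the Chevet--Gordon inequalities and Gaussian concentration; see \cite{Go,DS}.

\begin{prop}\label{PropGauss}
Let $G$ be an $M\times D$ Gaussian matrix, let $r\in[2,\infty)$, and let $t>0$. Each of the inequalities
\[
\max_{\|v\|_2=1}\|Gv\|_r\le a_rM^{1/r}+\sqrt D+t,
\qquad
\min_{\|v\|_2=1}\|Gv\|_2\ge\sqrt M-\sqrt D-t
\]
holds with probability at least $1-e^{-t^2/2}$.
\end{prop}

\subsection{Basics on elementary symmetric polynomials}

The functions in \eqref{DefF} belong to the classical Laguerre--P\'olya class. The number $F_m(y;0)$ is the sum of $y_{i_1}\cdots y_{i_m}$ over all ordered $m$-tuples of distinct indices, and
\[
F_m(y;\gamma)=\lim_{M\to\infty}F_m\bigl((y,\tfrac\gamma M\one_M);0\bigr).
\]
All $F_m$ are positive if $\gamma>0$, and $Q(ty;t\gamma)=Q(y;\gamma)$ for $t>0$. Newton's inequalities \cite[Theorem~51]{HLP} imply $F_{m-1}F_{m+1}\le F_m^2$. Thus, as long as the $F_m$ are positive,
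\begin{equation}\label{Newton}
m\longmapsto F_m(y;\gamma)/F_{m-1}(y;\gamma)\quad\text{is nonincreasing.}
\end{equation}
Suppose that all $y_i\le b$, where $b>0$, and put $T:=\gamma+\sum_iy_i$. Summing over the last index of the tuple gives
\begin{equation}\label{Step}
\bigl(T-(m-1)b\bigr)F_{m-1}(y;\gamma)\le F_m(y;\gamma)\le T\,F_{m-1}(y;\gamma),
\end{equation}
first for $\gamma=0$ and then in the limit. In particular, if $lb\le T$, then
\begin{equation}\label{Power}
(T-lb)^m\le F_m(y;\gamma)\le T^m\qquad(0\le m\le l).
\end{equation}
We have $S_{m,p}(x)^{mp}=F_m(|x|^p;0)/(n(n-1)\cdots(n-m+1))$. Hence, if $x$ has at least $k$ nonzero coordinates,
\begin{equation}\label{Link}
Q(|x|^p;0)\le\Bigl(\frac{S_{l,p}(x)}{S_{k,p}(x)}\Bigr)^p\le\frac n{n-l}\,Q(|x|^p;0).
\end{equation}
We shall also need the inequality of Marcus and Lopes~\cite{ML},
\begin{equation}\label{MarcusLopes}
S_{m,1}(y+w)\ge S_{m,1}(y)+S_{m,1}(w)\qquad\text{for }y,w\in[0,\infty)^n .
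\end{equation}

The next two propositions are proved in Sections~\ref{SecComp} and~\ref{SecRev}.

\begin{prop}\label{PropComp}
Let $y$ and $w$ be finite nonnegative vectors, and let $T>0$.
\begin{enumerate}
\item[(a)] The function $\gamma\mapsto Q(y;\gamma)$ is nondecreasing on $(0,\infty)$.
\item[(b)] If $\sum_iw_i\le T$ and $F_k((y,w);0)>0$, then $Q((y,w);0)\le Q(y;T)$.
\item[(c)] If $\sum_iw_i=T$ and $\max_iw_i\le b<T/l$, then $F_l((y,w);0)>0$ and
\[
Q((y,w);0)\ge(1-lb/T)\,Q(y;T).
\]
\item[(d)] We have $\varphi_j(0)=1$, the function $\varphi_j$ is nonincreasing, and $s\mapsto(1+s)\varphi_j(s)$ is nondecreasing. The same holds for $\Phi$.
\end{enumerate}
\end{prop}

\begin{prop}[A reverse Maclaurin inequality]\label{PropRev}
Let $3l<N<n$ and $s>0$. Let $y\in[0,\infty)^n\setminus\{0\}$, and suppose that the sum of its $N$ largest coordinates is at most $s$ times the sum of the others. Then $F_l(y;0)>0$ and
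\[
Q(y;0)\ge\Bigl(1-\frac{3l}N\Bigr)\Phi(s).
\]
\end{prop}

\section{Proofs}\label{SecProofs}

\subsection{Proof of Proposition~\ref{PropComp}}\label{SecComp}

(a) By \eqref{DefF} we have $\partial_\gamma F_m=mF_{m-1}$. Hence
\[
\partial_\gamma\log Q=\frac{F_{l-1}}{F_l}-\frac{F_{k-1}}{F_k},
\]
which is nonnegative by \eqref{Newton}.

(b) We show that, for $b>0$, $\gamma\ge0$, and any finite nonnegative vector $y$,
\begin{equation}\label{OneSpike}
Q((y,b);\gamma)\le Q(y;\gamma+b)
\end{equation}
whenever the left-hand side is defined. Applying this to each positive coordinate of $w$ in turn gives $Q((y,w);0)\le Q(y;\sum_iw_i)$. The claim then follows from (a), together with continuity at $\gamma=0$ if $w=0$.

For $0<t<b$ put $\beta:=b-t$, $G_m:=F_m(y;\gamma+t)$, and $r_m:=G_m/G_{m-1}$. Let $g_t(z)=\sum_mG_mz^m/m!$. The generating function of $((y,\beta);\gamma+t)$ is $(1+\beta z)g_t(z)$. Since $\partial_tg_t=zg_t$, its derivative with respect to $t$ is $\beta z^2g_t(z)$. Therefore, for $m\ge2$,
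\[
\frac1m\,\frac{d}{dt}\log F_m((y,\beta);\gamma+t)
=\frac{\beta(m-1)G_{m-2}}{G_m+m\beta G_{m-1}}
=\beta\Bigl(\frac{r_mr_{m-1}}{m-1}+\frac m{m-1}\,\beta r_{m-1}\Bigr)^{-1}.
\]
For $m=1$ the derivative is zero. By \eqref{Newton}, both terms in the last bracket decrease in $m$. So the left-hand side increases in $m$, which shows that $Q((y,b-t);\gamma+t)$ increases in $t$. Continuity at $t=0$ and $t=b$ gives \eqref{OneSpike}.

(c) Multiplying generating functions, we obtain
\[
F_m((y,w);0)=\sum_{i=0}^m\binom miF_i(y;0)F_{m-i}(w;0),
\qquad
F_m(y;T)=\sum_{i=0}^m\binom miF_i(y;0)T^{m-i}.
\]
Applying \eqref{Power} to $w$ gives $F_l((y,w);0)\ge(1-lb/T)^lF_l(y;T)$ and $F_k((y,w);0)\le F_k(y;T)$.

(d) Clearly $\varphi_j(0)=1$. For $s>0$, homogeneity gives $\varphi_j(s)=Q(\one_j;j/s)$, so $\varphi_j$ is nonincreasing by (a). Since $L_{1,j}(s)=1+s$, the same statement for the pair of orders $(1,k)$ says that $L_{k,j}(s)^{1/k}/(1+s)$ is nonincreasing; for $k=1$ this function is constant. Now $(1+s)\varphi_j(s)$ is the quotient of the nondecreasing function $L_{l,j}^{1/l}$ by this nonincreasing one. All three properties pass to the minimum over $j$. \qed

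\subsection{Proof of Proposition~\ref{PropRev}}\label{SecRev}

We use the classical device of varying two coordinates while keeping their sum fixed (see \cite[Chapter~II]{HLP}). Order the coordinates so that $y_1\ge\dots\ge y_n$. The hypothesis implies $T_0:=\sum_{i>N}y_i>0$. Hence $b:=y_N>0$, and in particular $F_l(y;0)>0$.

Keep $y_{N+1},\dots,y_n$ and the sum of the first $N$ coordinates fixed, and let these $N$ coordinates vary in $[b,\infty)$. On this compact set $Q(\,\cdot\,;0)$ is positive and continuous. Let $\tilde y$ be a minimizer.

Consider two coordinates $u,v>b$ of $\tilde y$. Let $G_m$ be the value of $F_m(\,\cdot\,;0)$ at the vector of the other coordinates, with $G_{-1}:=0$. Since $N-2\ge l$, we have $G_m>0$ for $0\le m\le l$. Moreover,
\begin{equation}\label{Affine}
F_m=G_m+m(u+v)G_{m-1}+m(m-1)uv\,G_{m-2}.
\end{equation}
Keep $u+v$ fixed and regard $h:=\log Q$ as a function of $t=uv$. Put $D_m:=(m-1)G_{m-2}/F_m$. Since $F_m$ is affine in $t$,
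\begin{equation}\label{Derivs}
h'=D_l-D_k,\qquad h''=kD_k^2-lD_l^2 .
\end{equation}

\emph{Step 1: all coordinates of $\tilde y$ which exceed $b$ are equal.} If $u\ne v$, then $t$ can be moved in both directions. Hence $h'=0$ and $h''\ge0$. But $h'=0$ gives $h''=(k-l)D_l^2<0$, a contradiction. Let $j\ge0$ be the number of coordinates exceeding $b$, and let $a$ be their common value.

\emph{Step 2: $j\le2l$.} Suppose that $j\ge2l+1$ and take $u=v=a$. Then $t$ can be decreased, so minimality forces $h'\le0$. Put $r_m:=G_m/G_{m-1}$. The other coordinates are at most $a$, and their sum is at least $(j-2)a$. By \eqref{Step},
\[
r_m\ge(j-1-m)a\ge la\qquad(1\le m\le l).
\]
For $2\le m\le l$, formula \eqref{Affine} gives
\[
\frac1{D_m}=\frac{r_mr_{m-1}}{m-1}+\frac{2m}{m-1}\,a\,r_{m-1}+ma^2 .
\]
Using \eqref{Newton}, we get for $2\le m<l$ that
\[
\frac1{D_m}-\frac1{D_{m+1}}\ge\frac{r_mr_{m-1}}{m(m-1)}-a^2\ge a^2\Bigl(\frac{l^2}{m(m-1)}-1\Bigr)>0 .
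\]
Also $D_1=0<D_2$. Hence $h'=D_l-D_k>0$, a contradiction.

\emph{Step 3: conclusion.} Up to order, $\tilde y=(a\one_j,w)$, where the entries of $w$ are at most $b$. Their sum $T$ satisfies $T\ge T_0$ and $T\ge(N-2l)b$. Thus
\[
\frac{lb}T\le\frac l{N-2l}\le\frac{3l}N<1 .
\]
By Proposition~\ref{PropComp}(c),
\[
Q(y;0)\ge Q(\tilde y;0)\ge\Bigl(1-\frac{3l}N\Bigr)Q(a\one_j;T).
\]
If $j=0$, the last factor is $1\ge\Phi(s)$. Otherwise it equals $\varphi_j(ja/T)$. Since $ja\le sT_0\le sT$, this is at least $\varphi_j(s)\ge\Phi(s)$. \qed

\subsection{Proofs of Theorems~\ref{ThmA} and~\ref{ThmB}}

The following lemma is a form of restricted invertibility. Its proof uses averaging with determinantal weights, known as volume sampling; compare Avron and Boutsidis~\cite{AB}.

\begin{lem}\label{LemSpikes}
Let $E\subset\R^n$ have dimension $d$, and let $1\le j\le d$. There are $x\in E$ and a set $I$ of $j$ indices such that $|x_i|=1$ for $i\in I$ and
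\[
\sum_{i\notin I}x_i^2\le\frac{j(n-d)}{d-j+1}.
\]
\end{lem}

\begin{proof}
Let $P$ be the orthogonal projection onto $E$, and let $P_I$ be its principal submatrix on $I$, with $\det P_\emptyset=1$. All principal minors of $P$ are nonnegative. The sum of those of size $m$ is the $m$th elementary symmetric polynomial of the eigenvalues, which is $\binom dm$. If $P_I$ is invertible, Cramer's rule gives
\[
\det P_I\cdot\tr P_I^{-1}=\sum_{i\in I}\det P_{I\setminus\{i\}} .
\]
Every set of size $j-1$ lies in $n-j+1$ sets of size $j$. Therefore
\[
\sum_{|I|=j,\ \det P_I>0}\det P_I\cdot\tr P_I^{-1}\le(n-j+1)\binom d{j-1}=\frac{j(n-j+1)}{d-j+1}\sum_{|I|=j}\det P_I .
\]
So some invertible $P_I$ of size $j$ satisfies $\tr P_I^{-1}\le j(n-j+1)/(d-j+1)$. Averaging over signs, we find $\eta\in\{-1,1\}^I$ with $\langle\eta,P_I^{-1}\eta\rangle\le\tr P_I^{-1}$. Extend $P_I^{-1}\eta$ by zeros to a vector $\xi\in\R^n$, and put $x:=P\xi$. Then $x_I=\eta$ and
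\[
\|x\|_2^2=\langle\xi,P\xi\rangle=\langle\eta,P_I^{-1}\eta\rangle\le\frac{j(n-j+1)}{d-j+1}.
\]
Subtracting $j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmA}]
Put $s:=d/(n-d)$. By Proposition~\ref{PropComp}(d), $\Phi(s)\ge1/(1+s)=1-d/n$. If $d\le2l$, the asserted upper bound is therefore at least $1$, and there is nothing to prove. So let $d>2l$. Choose $j\le2l$ with $\varphi_j(s)=\Phi(s)$, and take $x$ from Lemma~\ref{LemSpikes}. Let $\nu\ge1$ be the number of nonzero coordinates of $x$.

Suppose first that $\nu<k$. The space $E$ projects onto some $d$-dimensional coordinate subspace, so it contains a vector $x'$ with at least $d>k$ nonzero coordinates. As $t\downarrow0$, the quantity $F_k(|x+tx'|^2;0)$ is at least a positive constant times $t^{2(k-\nu)}$, while $F_l(|x+tx'|^2;0)=O(t^{2(l-\nu)})$. Hence
\[
Q(|x+tx'|^2;0)=O\bigl(t^{2\nu(1/k-1/l)}\bigr)\longrightarrow0,
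\]
and $\rho_{k,l,2}(E)=0$ by \eqref{Link}.

Now suppose that $\nu\ge k$, and put $s':=(d-j+1)/(n-d)\le s$. We apply Proposition~\ref{PropComp}(b) with $T=j/s'$, and then part (d):
\[
Q(|x|^2;0)\le Q(\one_j;j/s')=\varphi_j(s')\le\frac{1+s}{1+s'}\,\varphi_j(s)=\frac n{n-j+1}\,\Phi(s).
\]
The theorem follows from \eqref{Link} and $(1-l/n)(1-2l/n)\ge1-3l/n$.
\end{proof}

The next lemma is used for Theorem~\ref{ThmB} and for Corollary~\ref{CorHad}.

\begin{lem}\label{LemSpread}
Let $E\subset\R^n$ have dimension $d\in\{1,\dots,n-1\}$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Let $3l<N<n$ and $\theta\in(0,1]$. If $\|\Pi v\|_2^2\ge\theta\frac{n-d}n\|v\|_2^2$ for all $N$-sparse $v$, then
\[
\rho_{k,l,2}(E)^2\ge\theta\Bigl(1-\frac{3l}N\Bigr)\Phi\Bigl(\frac d{n-d}\Bigr).
\]
\end{lem}

\begin{proof}
Put $\gamma:=\theta(n-d)/n$, and let $P$ be the orthogonal projection onto $E$. Let $x\in E$ be a unit vector. Let $v$ agree with $x$ on $N$ coordinates of largest modulus and vanish elsewhere. Then
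\[
\|v\|_2^2=\langle x,v\rangle=\langle x,Pv\rangle\le\|Pv\|_2\le\sqrt{1-\gamma}\,\|v\|_2 ,
\]
so $\|v\|_2^2\le1-\gamma$. Thus Proposition~\ref{PropRev} applies to $|x|^2$ with the parameter $s':=(1-\gamma)/\gamma$. We have $s'\ge s:=d/(n-d)$, so Proposition~\ref{PropComp}(d) gives
\[
\Phi(s')\ge\frac{1+s}{1+s'}\,\Phi(s)=\theta\,\Phi(s).
\]
Now use \eqref{Link}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmB}]
Put $\delta:=\eps/2$, $K:=\lceil6/\eps\rceil$, and $c:=c_\delta/K$. Let $l_*$ be the largest $l\le n$ with $l\log(en/l)\le c(n-d)$; if there is none, the statement is empty. The number $N:=Kl_*$ satisfies $N\le c_\delta(n-d)<n$ and
\[
N\log(en/N)\le Kl_*\log(en/l_*)\le c_\delta(n-d).
\]
By Proposition~\ref{PropRIP}, the hypothesis of Lemma~\ref{LemSpread} holds with $\theta=1-\eps/2$ with probability at least $1-2e^{-c(n-d)}$. For every $l\le l_*$ we have $3l/N\le\eps/2$. Since $(1-\eps/2)^2\ge1-\eps$, the theorem follows.
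\end{proof}

\subsection{Proof of Theorem~\ref{ThmC}}

\emph{Step 1: sparse vectors.} Let $J$ be a set of $L$ indices. Since $d+L=n+1$, the space $E_n\cap\R^J$ is almost surely a line. Its law is invariant under the orthogonal group of $\R^J$, so it is a uniformly distributed line in $\R^J$. We apply Proposition~\ref{PropGM} with $t:=(L/(3.2\,en))^2$ and take a union bound over the $\binom nL\le(en/L)^L$ sets $J$. With probability at least $1-2^{-L}$, for every $J$ and every $v\in E_n\cap\R^J$,
\[
S_{L,1}(v)=\binom nL^{-1/L}\Bigl(\prod_{i\in J}|v_i|\Bigr)^{1/L}\ge\frac L{en}\cdot\frac t{\sqrt L}\,\|v\|_2\ge\kappa\,\frac{\|v\|_2}{\sqrt n},
\qquad\kappa:=\frac1{206}\Bigl(\frac Ln\Bigr)^{5/2}.
\]
Here we used $3.2^2e^3<206$.

\emph{Step 2: arbitrary vectors.} We use the decomposition into elementary vectors; see Rockafellar~\cite{Ro}. Given $x\in E_n\setminus\{0\}$, choose signs $\eta_i$ with $\eta_ix_i\ge0$. The set
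\[
\{v\in E_n:\eta_iv_i\ge0\text{ for all }i\}
\]
is a pointed polyhedral cone in a $d$-dimensional space. Hence $x$ is a finite sum of vectors $v^{(\alpha)}$ on its extreme rays. At least $d-1$ of the defining inequalities are equalities on an extreme ray, so every $v^{(\alpha)}$ is $L$-sparse. As the signs agree, $|x|=\sum_\alpha|v^{(\alpha)}|$ coordinatewise. By \eqref{MarcusLopes}, Step~1, and the triangle inequality,
\[
S_{L,1}(x)\ge\sum_\alpha S_{L,1}(v^{(\alpha)})\ge\frac\kappa{\sqrt n}\sum_\alpha\|v^{(\alpha)}\|_2\ge\kappa\,\frac{\|x\|_2}{\sqrt n}.
\]
This is \eqref{EqC}.

Finally, $S_{m,p}$ is nondecreasing in $p$ by the power mean inequality, and nonincreasing in $m$ by Maclaurin's inequality. For $p\in[1,2]$ and $k<l\le L$ we thus have, on $E_n$,
\[
S_{l,p}\ge S_{L,1}\ge\kappa\,S_{1,2}\ge\kappa\,S_{k,p}.
\]
This proves the second assertion. \qed

\subsection{Proof of Theorem~\ref{ThmD}}

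In this section $G_I$ denotes the matrix formed by the rows of $G$ with indices in $I$. We begin with a standard truncation argument.

\begin{lem}\label{LemLower}
Fix $r\ge2$, $N\in\N$, and $\eps>0$. Let $G$ be an $n\times D$ Gaussian matrix with $D=o(n)$. With probability tending to $1$,
\[
\|G_{I^c}v\|_r^r\ge(a_r^r-\eps)\,n\,\|v\|_2^r\qquad\text{for all }v\in\R^D\text{ and all }|I|=N .
\]
\end{lem}

\begin{proof}
Choose $K$ such that $f(t):=\min\{|t|,K\}^r$ satisfies $\mathbb Ef(g)\ge a_r^r-\eps/4$. Put $Z(v):=n^{-1}\sum_{i\le n}f((Gv)_i)$. With probability tending to $1$, the operator norm of $G$ is at most $3\sqrt n$, and then $Z$ is Lipschitz with constant $3rK^{r-1}$. Fix $\delta\in(0,1)$ with $3rK^{r-1}\delta\le\eps/4$, and take a $\delta$-net of the unit sphere with at most $(3/\delta)^D=e^{o(n)}$ points.

By Hoeffding's inequality, for a fixed unit vector $v$ the event $Z(v)<a_r^r-\eps/2$ has probability exponentially small in $n$. A union bound over the net shows that, with probability tending to $1$, we have $Z\ge a_r^r-3\eps/4$ on the whole sphere. Deleting $N$ summands lowers $Z$ by at most $NK^r/n$, which tends to zero.
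\end{proof}

\begin{lem}\label{LemProfile}
In the setting of Theorem~\ref{ThmD}, let $0<\sigma<\infty$. Fix $N\in\N$, $u\in\R^N\setminus\{0\}$, and $\eps\in(0,\sigma)$. With probability tending to $1$, the following hold.
\begin{enumerate}
\item[(a)] We have $\|x_I\|_2\le(\sigma+\eps)\|x_{I^c}\|_p$ for all $x\in E_n$ and all $|I|=N$.
\item[(b)] For $I=\{1,\dots,N\}$ there is $x\in E_n$ with $x_I=u$ and $(\sigma-\eps)\|x_{I^c}\|_p\le\|u\|_2$.
\end{enumerate}
\end{lem}

\begin{proof}
All estimates below hold with probability tending to $1$. Put $D:=d$ if $p>2$, and $D:=n-d$ if $p<2$. Then $D$ has order $n^{2/p}$ or $n^{2/q}$, respectively, so $D=o(n)$ and $\log n=o(\sqrt D)$. Let $G$ be an $n\times D$ Gaussian matrix. We use Proposition~\ref{PropGauss} with $t=\log n$, which permits a union bound over the at most $n^N$ sets $I$. Applied to the transposes $G_I^{\mathsf T}$, it shows that all $N$ singular values of all the matrices $G_I$ are $(1+o(1))\sqrt D$.

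\emph{The case $p>2$.} Realize $E_n$ as the range of $G$. For $x=Gv$ we have $\|x_I\|_2\le(1+o(1))\sqrt d\,\|v\|_2$. By Lemma~\ref{LemLower}, $\|x_{I^c}\|_p\ge(1-o(1))a_pn^{1/p}\|v\|_2$. This proves (a).

For (b), let $v$ be the solution of $G_Iv=u$ of least Euclidean norm. Then $\|v\|_2\le(1+o(1))\|u\|_2/\sqrt d$. Since $v$ is independent of $G_{I^c}$, the law of large numbers gives $\|G_{I^c}v\|_p=(1+o(1))a_pn^{1/p}\|v\|_2$. Take $x=Gv$.

\emph{The case $1<p<2$.} Realize $E_n$ as the kernel of $G^{\mathsf T}$. The row space $V_I$ of $G_I$ has dimension $N$ and is independent of $G_{I^c}$. Conditionally on $G_I$, the restriction of $G_{I^c}$ to $V_I$ is an $(n-N)\times N$ Gaussian matrix. So Proposition~\ref{PropGauss} gives
\[
\|G_{I^c}v\|_q\le(1+o(1))a_qn^{1/q}\|v\|_2\qquad\text{for all $|I|=N$ and all }v\in V_I .
\]
For $x\in E_n$ put $v:=G_I^{\mathsf T}x_I=-G_{I^c}^{\mathsf T}x_{I^c}$, which lies in $V_I$. By H\"older's inequality,
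\[
\|v\|_2^2=-\langle G_{I^c}v,x_{I^c}\rangle\le(1+o(1))a_qn^{1/q}\|v\|_2\,\|x_{I^c}\|_p .
\]
Since $\|v\|_2\ge(1-o(1))\sqrt D\,\|x_I\|_2$, this proves (a).

For (b), Lemma~\ref{LemLower} gives $\|G_{I^c}v\|_q\ge R\|v\|_2$ for all $v\in\R^D$, where $R=(1-o(1))a_qn^{1/q}$. Comparing support functions, we see that the image of the unit $\ell_p$-ball under $G_{I^c}^{\mathsf T}$ contains the Euclidean ball of radius $R$. Hence there is $w$ with $G_{I^c}^{\mathsf T}w=-G_I^{\mathsf T}u$ and $\|w\|_p\le(1+o(1))\sqrt D\,\|u\|_2/R$. Take $x=(u,w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmD}]
\emph{Step 1: properties of $\Psi_p$.} Clearly $\Psi_p$ is nonincreasing. For $t\ge1$ we have $F_l(ty;1)\ge F_l(y;1)$ and $F_k(ty;1)\le t^kF_k(y;1)$. Thus $Q(ty;1)\ge Q(y;1)/t$, and $\Psi_p(t\sigma)\ge t^{-p}\Psi_p(\sigma)$. By \eqref{Power}, and by testing with a single coordinate,
\[
1-l\sigma^p\le\Psi_p(\sigma)\le\frac{(1+l\sigma^p)^{1/l}}{(1+k\sigma^p)^{1/k}}\qquad(0\le\sigma<\infty).
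\]
It follows that $\Psi_p$ is continuous on $[0,\infty]$, that $\Psi_p(0)=1$ and $\Psi_p(\infty)=0$, and that $0<\Psi_p<1$ on $(0,\infty)$.

\emph{Step 2: the lower bound for $0<\sigma<\infty$.} Let $0<\eps<\min\{1,\sigma\}$. Fix $N$ so large that $b:=((\sigma+\eps)/\sqrt N)^p$ satisfies $lb\le\eps$. We work on the event of Lemma~\ref{LemProfile}(a). Let $x\in E_n\setminus\{0\}$, and let $I$ index $N$ coordinates of largest modulus. Then $x_{I^c}\ne0$, so we may assume $\|x_{I^c}\|_p=1$. Now $\|x_I\|_2\le\sigma+\eps$, and consequently $|x_i|^p\le b$ for $i\notin I$. By Proposition~\ref{PropComp}(c),
\[
Q(|x|^p;0)\ge(1-\eps)\,Q(|x_I|^p;1)\ge(1-\eps)\Psi_p(\sigma+\eps).
\]
By \eqref{Link}, the same lower bound holds for $\rho_{k,l,p}(E_n)^p$.

\emph{Step 3: the upper bound for $0<\sigma<\infty$.} Choose a finite vector $u\ne0$ with $\|u\|_2\le\sigma-\eps$ and $Q(|u|^p;1)\le\Psi_p(\sigma-\eps)+\eps$. With probability tending to $1$, Lemma~\ref{LemProfile}(b) provides $x=(u,w)\in E_n$ with $\|w\|_p\le1$. Almost surely every nonzero vector of $E_n$ has at least $n-d+1$ nonzero coordinates, and $n-d\to\infty$. So \eqref{Link} and Proposition~\ref{PropComp}(b) apply, and they give
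\[
\rho_{k,l,p}(E_n)^p\le\frac n{n-l}\,Q(|u|^p;1)\le\frac n{n-l}\bigl(\Psi_p(\sigma-\eps)+\eps\bigr).
\]
Since $\eps$ is arbitrary, Steps~1--3 prove the convergence for $0<\sigma<\infty$.

\emph{Step 4: the endpoints.} Uniformly distributed subspaces of different dimensions can be coupled so that they are nested. The reversal constant is nonincreasing under inclusion, and $\sigma_n$ increases with $d$. For every $\sigma'\in(0,\infty)$ there is a sequence of dimensions whose parameter tends to $\sigma'$. Comparing with these sequences and letting $\sigma'\to0$ or $\sigma'\to\infty$ settles the cases $\sigma=0$ and $\sigma=\infty$.

\emph{Step 5: formula \eqref{EqPsi}.} The case $\sigma=0$ is trivial. Let $p>2$, $0<\sigma<\infty$, and $\theta:=2/p\in(0,1)$. The choice $u=\sigma j^{-1/2}\one_j$ proves ``$\le$''. For the converse, fix $N$ and minimize $Q(y;1)$ over the compact set of all $y\in[0,\infty)^N$ with $\sum_iy_i^\theta\le\sigma^2$. Among the minimizers choose one with the smallest value of $\sum_iy_i^\theta$.

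Suppose that it has two distinct positive coordinates $u$ and $v$. Then $(A,B):=(u+v,uv)$ are local coordinates for this pair. With a constant $C_\theta>0$ we have
\[
u^\theta+v^\theta=C_\theta\int_0^\infty\log(1+Az+Bz^2)\,z^{-1-\theta}\,dz ,
\]
which is a smooth and strictly concave function of $(A,B)$. Move $(A,B)$ along a line on which this function has derivative zero at the starting point. Then $\sum_iy_i^\theta$ strictly decreases in both directions. In particular the nearby points are admissible, so $h=\log Q$ has a local minimum along the line.

Formula \eqref{Affine} remains valid for $\gamma=1$, so $F_k$ and $F_l$ are affine along the line. Hence \eqref{Derivs} holds with $D_m=F_m'/(mF_m)$. The conditions $h'=0$ and $h''\ge0$ force $D_k=D_l=0$. Then $Q$ is constant along the line, which contradicts the choice of the minimizer.

So the minimizer has $j$ equal positive coordinates and no others, and $j\ge1$ because $\varphi_1(\sigma^p)<1$. Their sum is at most $j(\sigma^2/j)^{p/2}$. By Proposition~\ref{PropComp}(d), the minimum is at least $\varphi_j(j^{1-p/2}\sigma^p)$. Since $N$ was arbitrary, \eqref{EqPsi} follows.
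\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{CorOpt}]
The hypothesis implies $l=o(n)$ and $n-d\to\infty$. Theorem~\ref{ThmA} gives the upper bound for every subspace. For each fixed $\eps$ and all large $n$, Theorem~\ref{ThmB} gives the lower bound for $E_n$ with probability tending to $1$, and hence also for the supremum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorPhase}]
We have $L_{1,j}(s)=1+s$ and $L_{l,j}(s)\ge1+ls=L_{l,1}(s)$, which settles the case $k=1$. In general, $L_{m,j}(s)=1+ms+\binom m2(1-\frac1j)s^2+O(s^3)$, so
\[
\log\varphi_j(s)=-\frac{l-k}{2j}\,s^2+O(s^3)\qquad(s\to0).
\]
Thus $j=1$ is the only minimizer for small $s>0$. As $s\to\infty$, the function $\varphi_j(s)$ is asymptotic to a positive constant times
\[
s^{\min\{j,l\}/l-\min\{j,k\}/k}.
\]
The exponent has its unique minimum at $j=k$. Finally, if $\Phi$ were real analytic on $(0,\infty)$, it would equal $\varphi_1$ everywhere. For $k\ge2$ this contradicts its behaviour at large $s$.
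\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorHad}]
Here $E^\perp=\{(u,-Hu):u\in\R^d\}$. For an $N$-sparse vector $v=(v',v'')\in\R^d\times\R^d$ we have $\|v'\|_1\|v''\|_1\le\|v\|_1^2/4\le N\|v\|_2^2/4$. Therefore
\[
\|\Pi v\|_2^2=\frac12\|v\|_2^2-\langle Hv',v''\rangle\ge\frac12\Bigl(1-\frac N{2\sqrt d}\Bigr)\|v\|_2^2 .
\]
Choose $N$ with $l=o(N)$ and $N=o(\sqrt n)$. Lemma~\ref{LemSpread} gives the lower bound, and Theorem~\ref{ThmA} gives the upper bound.
\end{proof}

\end{document}
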